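\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,enumerate}

\renewcommand{\Pr}{\mathbf{P}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sR}{\mathsf{R}}

\begin{document}

\title{Exponentially Many Equilibria in the Discrete Two Player All-Pay Auction with Generous Ties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Discrete All-Pay Auction with Generous Ties}
\institute{}
\maketitle

\begin{abstract}
We determine how far the results of Dziubi\'nski and Jahn on the two player all-pay auction with integer efforts and complete information extend beyond fair tie breaking. Let a tie give player $i$ a share $q_i\in(0,1)$ of her valuation. Equilibria are interchangeable for all valuations if and only if both shares equal $1/2$ or $1/2$ lies strictly between them. For generic valuations there is one pair of equilibrium payoffs if $1/2$ lies weakly between the shares, and there are at most three if both shares are below $1/2$. If both are above $1/2$, by however little, the number of pairs is exponential in $n$ on a square of valuations near $(n,n)$ whose side does not depend on $n$. For generic valuations this lower bound is tight up to a constant factor. With shares $2/3$ and a common integer valuation $v$, the number of equilibria is the $v$th Lucas number.
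\keywords{All-pay auctions \and Discrete bids \and Ties \and Number of equilibria.}
\end{abstract}

\section{Introduction}

In an all-pay auction both contestants bear the cost of their efforts and the higher effort takes the prize. With continuous efforts, the equilibrium of the two player auction is unique and ties have probability zero~\cite{BKV}. With integer efforts ties do occur. Dziubi\'nski and Jahn~\cite{DJ} described all the equilibria when ties are resolved by a fair coin. They concluded that equilibria are interchangeable and that, if neither valuation is an even integer, all of them give the same payoffs.

A tie need not be worth exactly half of a win. A tied prize may be partly withheld, or tied contestants may both be honoured. A divisible prize may be split evenly, and then a player with strictly concave utility of the prize obtains more than half of her valuation. For which values of a tie do the conclusions of~\cite{DJ} survive? When they fail, how many predictions does the model make?

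We answer both questions for all tie shares $q_1,q_2\in(0,1)$. Equilibrium payoffs are generically unique exactly when $\min(q_1,q_2)\le1/2\le\max(q_1,q_2)$. If both shares are below $1/2$, there are generically at most three pairs of equilibrium payoffs, and three do occur. Our main result is a lower bound for the remaining case. If both shares exceed $1/2$ then, for every large $n$, there is a square of valuations near $(n,n)$, with side independent of $n$, on which the number of pairs of equilibrium payoffs is exponential in $n$. We prove a matching upper bound for generic valuations. Symmetric auctions have a second threshold: the number of equilibria is exponential at \emph{every} large valuation if the common share exceeds $(\sqrt5-1)/2$, while for shares between $1/2$ and this number every odd valuation gives a unique equilibrium.

The closest earlier work, besides~\cite{DJ}, is that of Cohen and Sela~\cite{CS}, who study how the prize for a tie affects efforts in discrete all-pay contests. Otsubo~\cite{Otsubo} considers tie breaking that favours one player. Dechenaux, Kovenock and Lugovskyy~\cite{DKL} found multiple equilibria in a symmetric auction with a bid cap in which nobody wins a tie. Ewerhart and Ka\'zmierowski~\cite[Section~7.3]{EK} observed that, in discrete Blotto games, the value of a tie decides whether strategies uniform on odd and on even numbers pair up alike or oppositely, and that payoffs then differ across equilibria. So the possibility of a few equilibria with different payoffs is known. To our knowledge, the classification of tie shares and the exponential lower bound are new. Gelder, Kovenock and Roberson~\cite{GKR} solve a different model, with continuous efforts and a winning margin. Bimatrix games with exponentially many equilibria have been constructed for that purpose, see e.g.~\cite{vS}.

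The method of~\cite{DJ} is a reduction to the constant-sum General Lotto game~\cite{Hart}, which relies on the shares summing to one. We represent equilibria instead as closed paths driven by two piecewise linear maps, known as skew tent maps. The tools we apply to these maps are classical: the ordering of itineraries~\cite{MT}, the comparison of the number of monotone pieces with variation~\cite{MS}, and the analysis of invariant intervals~\cite{ITN,LS}. We prove the versions we need.

Section~\ref{sec:model} sets up the game, Section~\ref{sec:analysis} states and discusses the results, and Section~\ref{sec:concl} concludes. The theorems are proved in the Appendix.

\section{The model}
\label{sec:model}

Player $i\in\{1,2\}$ has a valuation $v_i>0$ and a \emph{tie share} $q_i\in(0,1)$, both commonly known. Her opponent is denoted by $-i$. The players simultaneously choose efforts in $\mathbb{Z}_{\ge0}$. Mixed strategies are identified with independent random variables $X_1,X_2$, and the expected payoff to player $i$ is
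\[
P^i(X_1,X_2)=v_i\Pr(X_i>X_{-i})+q_iv_i\Pr(X_i=X_{-i})-\Ex(X_i).
\]
The model of~\cite{DJ} is the case $q_1=q_2=1/2$.

Throughout, $N$ is an integer greater than both valuations. Efforts of $N$ or more are strictly dominated by effort $0$, so we restrict efforts to $\{0,\ldots,N-1\}$. In particular, mixed strategy Nash equilibria exist, and equilibrium payoffs are non-negative. We regard the shares as fixed and write $\Pi(v_1,v_2)$ for the set of pairs of equilibrium payoffs. Equilibria $(X_1,X_2)$ and $(\tilde X_1,\tilde X_2)$ are \emph{interchangeable} if $(X_1,\tilde X_2)$ and $(\tilde X_1,X_2)$ are also equilibria.

\section{The analysis}
\label{sec:analysis}

With player $i$ we associate a number and a map,
\[
\beta_i=\frac{q_i}{1-q_i},\qquad T_i(z)=\max\{\beta_i(1-z),\,z-1\}.
\]
The map has slope $-\beta_i$ to the left of $1$, has slope $1$ to the right of $1$, and vanishes only at $1$. Its $n$th iterate is denoted by $T_i^n$. Note that $\beta_i>1$ exactly when $q_i>1/2$.

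A \emph{path} is a sequence $a_N,a_{N-1},\ldots,a_0$ of points $a_k=(a^1_k,a^2_k)\in\mathbb{R}^2$ in which, for each $0\le k<N$, \emph{step $k$}, from $a_{k+1}$ to $a_k$, has one of the following forms:
\begin{itemize}
\item type $\sL$: $a^i_{k+1}<1$ and $a^i_k=T_i(a^i_{k+1})$ for both $i$;
\item type $\sR$: $a^i_{k+1}>1$ and $a^i_k=T_i(a^i_{k+1})$ for both $i$;
\item a \emph{hit by player $i$}: $a^i_{k+1}=1$, $a^i_k=0$, and $a^{-i}_k\ge T_{-i}(a^{-i}_{k+1})$.
\end{itemize}
A step may be a hit by both players. A path is \emph{closed} if
\begin{equation}
\label{eq:closed}
a^i_N=a^i_0+N-v_i\qquad\text{for both }i.
\end{equation}

\begin{proposition}
\label{pr:path}
Equilibria are in bijection with closed paths. The equilibrium corresponding to a closed path, and its payoffs, are given by
\[
\Pr(X_{-i}=k)=\frac{a^i_k-a^i_{k+1}+1}{v_i},\qquad P^i(X_1,X_2)=a^i_0.
\]
\end{proposition}

\begin{proof}
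Given a strategy profile and real numbers $u_1,u_2$, put $a^i_k=u_i+k-v_i\Pr(X_{-i}<k)$. For any sequence $(a_k)$ define
\begin{equation}
\label{eq:ye}
y^i_k=a^i_k-(a^i_{k+1}-1),\qquad e^i_k=a^i_k-\beta_i(1-a^i_{k+1}).
\end{equation}
Profiles together with numbers $u_1,u_2$ correspond bijectively to the sequences that satisfy~\eqref{eq:closed} and have all $y^i_k\ge0$. Indeed, $u_i=a^i_0$ and $v_i\Pr(X_{-i}=k)=y^i_k$, and~\eqref{eq:closed} says that $\sum_ky^i_k=v_i$.

Effort $k$ gives player $i$ the payoff $u_i-a^i_k+q_iy^i_k=u_i-(1-q_i)e^i_k$. Hence a sequence satisfying~\eqref{eq:closed} corresponds to an equilibrium with payoffs $u_1,u_2$ if and only if
\begin{equation}
\label{eq:lcp}
y^i_k\ge0,\qquad e^i_k\ge0,\qquad y^{-i}_ke^i_k=0\qquad\text{for all $i$ and $k$.}
\end{equation}
Fix $k$. The two inequalities say that $a^i_k\ge T_i(a^i_{k+1})$. If $y^i_k=e^i_k=0$ for some $i$, which means $a^i_{k+1}=1$ and $a^i_k=0$, then both products vanish, and~\eqref{eq:lcp} says that step $k$ is a hit by player $i$. Otherwise~\eqref{eq:lcp} holds exactly when either $y^i_k>0=e^i_k$ for both $i$, or $e^i_k>0=y^i_k$ for both $i$. Since $y^i_k-e^i_k=(1+\beta_i)(1-a^i_{k+1})$, these are the types $\sL$ and $\sR$.\qed
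\end{proof}

Thus effort $k$ is used by both players if step $k$ has type $\sL$, by neither if it has type $\sR$, and by at most one if it is a hit. Our first theorem identifies the shares for which interchangeability holds as it does in~\cite{DJ}.

\begin{theorem}
\label{th:inter}
Let $q_1,q_2\in(0,1)$. Equilibria are interchangeable for all valuations if and only if $q_1=q_2=1/2$ or $\min(q_1,q_2)<1/2<\max(q_1,q_2)$.
\end{theorem}

When $q_1+q_2=1$ the game is strategically zero-sum in the sense of~\cite{MV}, and interchangeability is to be expected. The theorem shows that the sum of the shares is not what matters: interchangeability holds for shares $(0.99,0.49)$ and fails for $(0.51,0.51)$.

Even with a fair coin, some valuations give a continuum of equilibrium payoffs~\cite{DJ}, so a general count must leave out a small set. Call $v>0$ \emph{exceptional for player $i$} if, with $n=\lfloor v\rfloor+1$,
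\begin{equation}
\label{eq:exc}
T_i^{\,n-k-1}\bigl(T_i^{\,j}(0)+n-v\bigr)=1\qquad\text{for some }0\le j\le k<n.
\end{equation}
Since $T_i$ is at most two-to-one, every bounded interval contains finitely many exceptional numbers. Integers are exceptional (take $j=0$ and $k=n-1$). Valuations $(v_1,v_2)$ are \emph{generic} if neither is exceptional for its player.

We also need a measure of how much the iterates oscillate. For $\beta>1$, $T(z)=\max\{\beta(1-z),z-1\}$ and $n\ge1$, let $\ell_n(\beta)$ be the number of intervals into which $(0,1)$ is cut by the points $z$ with $T^j(z)=1$ for some $j<n$. Equivalently, it is the number of maximal monotone pieces of $T^n$ on $[0,1]$. Clearly $\ell_n(\beta)\le\ell_{n+1}(\beta)\le2\ell_n(\beta)$. We show in Lemma~\ref{le:growth} that
\begin{equation}
\label{eq:laps}
\beta^{\,n/\lceil\beta\rceil-2}\le\ell_n(\beta)\le C_\beta\,\beta^n
\end{equation}
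for a constant $C_\beta$.

\begin{theorem}
\label{th:count}
Let $q_1,q_2\in(0,1)$.
\begin{enumerate}[(i)]
\item If $\min(q_1,q_2)\le1/2\le\max(q_1,q_2)$ and the valuations are generic, then $|\Pi(v_1,v_2)|=1$.

\item If $q_1,q_2<1/2$ and the valuations are generic, then $|\Pi(v_1,v_2)|\le3$, and the players rank any two elements of $\Pi(v_1,v_2)$ in strictly opposite ways. The bound is attained if, in addition, $2m-1+\beta_i<v_i<2m$ for both $i$ and a common integer $m\ge1$.

\item If $q_1,q_2>1/2$, let $\ell_n=\min(\ell_n(\beta_1),\ell_n(\beta_2))$. There are $c,C,\varepsilon>0$, depending only on the shares, with the following properties.
\begin{itemize}
\item For every sufficiently large integer $n$, the rectangle $(n-1,n+\beta_1)\times(n-1,n+\beta_2)$ contains an open square of side $\varepsilon$ at every point of which
\[
|\Pi(v_1,v_2)|\ge c\,\ell_n.
\]
\item For all generic valuations smaller than an integer $n$,
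\[
|\Pi(v_1,v_2)|\le C\ell_n,
\]
and any two elements of $\Pi(v_1,v_2)$ are strictly Pareto ranked. If, moreover, $|v_1-v_2|\ge1+\max(\beta_1,\beta_2)$, then $|\Pi(v_1,v_2)|\le2n$.
\end{itemize}
\end{enumerate}
\end{theorem}

The first point extends generic uniqueness of payoffs from the fair coin to half of all pairs of shares. The other two show that it extends no further. In the example for the second point, one equilibrium has both players using all efforts below $2m$. In the other two, one player uses the odd efforts and her opponent the even ones.

By the third point, the largest number of pairs of equilibrium payoffs over generic valuations below $n$ is $\Theta(\ell_n)$. By~\eqref{eq:laps} this is exponential in $n$ for all shares above $1/2$. Exponential multiplicity at generic valuations requires the players to be closely matched. It does not require symmetry, and it survives perturbations of the valuations whose size is independent of $n$.

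For symmetric auctions we can say more, with no genericity assumption. The Lucas numbers are given by $L_1=1$, $L_2=3$ and $L_{n+2}=L_{n+1}+L_n$.

\begin{theorem}
\label{th:sym}
Let $v_1=v_2=v$ and $q_1=q_2=q\in(1/2,1)$, and write $\beta$ and $T$ for $\beta_i$ and $T_i$.
\begin{enumerate}[(i)]
\item Every equilibrium is symmetric and is determined by its payoff. If $v$ is an integer, the equilibrium payoffs are exactly the solutions of $T^v(u)=u$.
\item If $q\le(\sqrt5-1)/2$ and $v$ is an odd integer, the equilibrium is unique.
\item If $q>(\sqrt5-1)/2$ and $U\subseteq[0,\beta]$ is a fixed interval of positive length, then the number of equilibria with payoff in $U$ is $\Theta(\ell_{\lfloor v\rfloor+1}(\beta))$ as $v\to\infty$ through the reals. So is the number of all equilibria.
\item If $q=2/3$ and $v$ is an integer, there are exactly $L_v$ equilibria.
\end{enumerate}
\end{theorem}

For example, with $q=2/3$ and $v=4$ there are seven equilibria, with payoffs $\frac29,\frac13,\frac59,\frac23,\frac89,\frac43,\frac{14}9$. The periodic orbit $\frac59\mapsto\frac89\mapsto\frac29\mapsto\frac{14}9\mapsto\frac59$ gives the equilibrium with payoff $\frac59$, in which efforts $1,2,3$ have probabilities $\frac7{12},\frac1{12},\frac13$. With $v=100$ there are more than $7\cdot10^{20}$ equilibria.

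At the threshold separating the second and third points, $\beta$ is the golden ratio. The same threshold is known for the negative beta transformation $z\mapsto-\beta z\bmod1$, which describes successive visits of an orbit of $T$ to the unit interval~\cite{LS}.

\subsection{Comparison with fair tie breaking}

For a fair coin the map is $z\mapsto|z-1|$, which neither expands nor contracts. A share below $1/2$ makes its left branch a contraction, so that a path, once both its coordinates are below $1$, has steps of type $\sL$ only. A share above $1/2$ makes that branch an expansion. Paths can then leave the unit interval and return in exponentially many ways, and each departure leaves a gap in the supports of the strategies.

The transition is gradual in one sense. For a common share $1/2+\eta$ with $0<\eta\le1/6$ we have $\lceil\beta\rceil=2$, and~\eqref{eq:laps} places the exponential growth rate between $\frac12\ln\beta$ and $\ln\beta$, where $\ln\beta=4\eta+O(\eta^3)$. Note also that the payoffs in our lower bound lie in $[0,\beta_i]$. Their differences are measured in units of effort and do not grow with the prize.

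\section{Conclusions}
\label{sec:concl}

We classified the tie shares in $(0,1)$ for which the discrete two player all-pay auction keeps the interchangeability and the generic uniqueness of payoffs found in~\cite{DJ}. The fair coin lies on the boundary of both regions. Lowering both shares allows up to three pairs of payoffs for generic valuations. Raising both allows exponentially many for closely matched players, and we found the generic worst case up to a constant factor. The shares $0$ and $1$ are not covered by our analysis.

\appendix
\section{Appendix: Proofs}

We begin with facts that hold for all shares. Every coordinate of a closed path is non-negative, because $a^i_k\ge T_i(a^i_{k+1})\ge0$ for $k<N$ and $a^i_N>a^i_0$. Also, for an integer $t\le N$,
\begin{equation}
\label{eq:shift}
T_i^{N-t}(u+N-v_i)=u+t-v_i\qquad\text{whenever }u+t-v_i\ge0.
\end{equation}
The words \emph{higher} and \emph{lower}, applied to steps, refer to their indices.

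The first lemma compares two equilibria. Its starting point, inequality~\eqref{eq:cross}, is standard for linear complementarity problems~\cite{CPV}.

\begin{lemma}
\label{le:compare}
Let two equilibria have payoffs $(u_1,u_2)$ and $(\tilde u_1,\tilde u_2)$, and put $p=(u_1-\tilde u_1)(u_2-\tilde u_2)$.
\begin{enumerate}[(a)]
\item If $p=0$ or $\beta_1=\beta_2=1$, the two equilibria are interchangeable.
\item If $p\ne0$, then $p(\beta_i-1)\ge0$ for both $i$, and $\beta_i=1$ is possible only if $v_i$ is an even integer.
\end{enumerate}
\end{lemma}

\begin{proof}
Mark the quantities of the second equilibrium with tildes. Let $D^i_k=a^i_k-\tilde a^i_k$ and $p_k=D^1_kD^2_k$. By~\eqref{eq:closed}, $D^i_N=D^i_0$, so $p_N=p_0=p$. By~\eqref{eq:ye} and~\eqref{eq:lcp},
\begin{equation}
\label{eq:cross}
\begin{aligned}
(D^{-i}_k-D^{-i}_{k+1})(D^i_k+\beta_iD^i_{k+1})
&=(y^{-i}_k-\tilde y^{-i}_k)(e^i_k-\tilde e^i_k)\\
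&=-y^{-i}_k\tilde e^i_k-\tilde y^{-i}_ke^i_k\le0.
\end{aligned}
\end{equation}
If equality holds for all $i$ and $k$, then each strategy is a best response to the opponent's strategy in the other equilibrium, and the equilibria are interchangeable.

We first show that all the $p_k$ have the same sign. Suppose that $p_{k+1}=0$, say $D^1_{k+1}=0$. Then~\eqref{eq:cross} reads
\[
(D^2_k-D^2_{k+1})D^1_k\le0,\qquad D^1_k(D^2_k+\beta_2D^2_{k+1})\le0.
\]
Adding $\beta_2$ times the first inequality to the second gives $(1+\beta_2)p_k\le0$. If $p_k=0$, both are equalities.

When $p_{k+1}\ne0$, put $\rho^i_k=D^i_k/D^i_{k+1}$, so that~\eqref{eq:cross} becomes
\begin{equation}
\label{eq:ratio}
p_{k+1}(\rho^{-i}_k-1)(\rho^i_k+\beta_i)\le0.
\end{equation}
Suppose that $p_{k+1}<0$. If $\rho^i_k\ge0$ for some $i$, then $\rho^{-i}_k\ge1$ and in turn $\rho^i_k\ge1$. So the two ratios are both positive or both negative, and $p_k<0$. Therefore $\operatorname{sgn}p_k\le\operatorname{sgn}p_{k+1}$ for every $k$. As $p_0=p_N$, the sign is constant. If $p=0$, all the inequalities~\eqref{eq:cross} are thus equalities, and the equilibria are interchangeable.

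Now let $p\ne0$. Then $\rho^1_k$ and $\rho^2_k$ are non-zero and have the same sign. Call $k$ a \emph{flip} if they are negative. Since $\prod_k\rho^i_k=1$, the number $f$ of flips is even. By~\eqref{eq:ratio},
\begin{equation}
\label{eq:flip}
p\,(|\rho^i_k|-\beta_i)\le0\ \text{ at flips},\qquad p\,(|\rho^i_k|-1)\le0\ \text{ at other steps}.
\end{equation}
Taking the product of the $|\rho^i_k|$ gives $p(1-\beta_i^f)\le0$. Moreover, if $\beta_i^f=1$, then all the inequalities~\eqref{eq:flip} for this $i$ are equalities. If $f=0$, both sequences $D^i$ are therefore constant, so the two equilibria coincide, contrary to $p\ne0$. Hence $f>0$ and $p(\beta_i-1)\ge0$.

Suppose further that $\beta_i=1$. Then $\rho^i_k=-1$ at flips and $\rho^i_k=1$ elsewhere. If this holds for both $i$, then~\eqref{eq:ratio} is always an equality, which completes~(a).

It remains to show that $v_i$ is even. At a flip, $e^i_k=\tilde e^i_k$ and $y^{-i}_k\ne\tilde y^{-i}_k$, so $e^i_k=0$ by~\eqref{eq:lcp}. At any other step, $y^i_k=\tilde y^i_k$ and $e^{-i}_k\ne\tilde e^{-i}_k$, so $y^i_k=0$. Thus $a^i_k=\pm(a^i_{k+1}-1)$, with the minus sign exactly at flips. As $f$ is even, $a^i_0-a^i_N$ is a sum of $N$ terms equal to $\pm1$. So $v_i=N+a^i_0-a^i_N$ is an even integer.\qed
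\end{proof}

\begin{lemma}
\label{le:generic}
Let the valuations be generic.
\begin{enumerate}[(a)]
\item If the lowest hit of a closed path is step $j$ and it is a hit by player $i$, then $a^i_0=T_i^j(0)$, and the highest hit is not a hit by player $i$.
\item A closed path without hits has a step of type $\sL$ and is determined by the types of its steps.
\item The set $\Pi(v_1,v_2)$ is finite, and any two of its elements differ in both coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We have $a^i_j=0$ and no lower step is a hit, so $u_i:=a^i_0=T_i^j(0)$. If the highest hit, step $k\ge j$, is also by player $i$, then $T_i^{N-k-1}(u_i+N-v_i)=1$. Let $n=\lfloor v_i\rfloor+1\le N$. Since $u_i+t-v_i>1$ for integers $t>n$, identity~\eqref{eq:shift} forces $k+1\le n$. Applying~\eqref{eq:shift} with $t=n$ now gives~\eqref{eq:exc}, a contradiction.

(b) Some effort is used, so the number $r$ of steps of type $\sL$ is positive. The types determine a relation $a^i_0=(-\beta_i)^ra^i_N+\gamma_i$. Together with~\eqref{eq:closed}, it determines $a^i_N$, and so all the $a^i_k$, unless $(-\beta_i)^r=1$. In that case $\beta_i=1$, $\gamma_i$ is an integer and $v_i=N+\gamma_i$ is exceptional.

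(c) By~(b), finitely many closed paths have no hits. For the others,~(a) leaves finitely many values for the payoff of a player $i$ who makes the lowest hit. Her opponent makes the highest hit, so the opponent's payoff $u$ satisfies $T_{-i}^{N-k-1}(u+N-v_{-i})=1$ for some $k$. This also leaves finitely many values.

If two equilibria give one of the players the same payoff, they are interchangeable by Lemma~\ref{le:compare}. Then, for either $i$, the strategy $X_i$ forms an equilibrium with every mixture of $X_{-i}$ and $\tilde X_{-i}$. The payoffs of player $i$ in these equilibria fill the interval between $u_i$ and $\tilde u_i$. Finiteness gives $u_i=\tilde u_i$ for both $i$.\qed
\end{proof}

We next treat shares below $1/2$ (Proposition~\ref{pr:low}) and shares above $1/2$ (Propositions~\ref{pr:lower} and~\ref{pr:upper}). The last part of the Appendix proves the theorems.

\subsection*{The case of $q_1,q_2<1/2$}

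\begin{proposition}
\label{pr:low}
Let $q_1,q_2<1/2$. For generic valuations, $|\Pi(v_1,v_2)|\le3$, and the players rank any two of its elements in strictly opposite ways. If $2m-1+\beta_i<v_i<2m$ for both $i$, where $m\ge1$ is an integer, then $|\Pi(v_1,v_2)|\ge3$.
\end{proposition}

\begin{proof}
Let the valuations be generic. The claim about rankings follows from Lemmas~\ref{le:generic}(c) and~\ref{le:compare}(b).

Consider closed paths without hits. The payoff of player $i$ is then a fixed point of $u\mapsto T_i^N(u+N-v_i)$ on $[0,v_i]$. For $u<v_i$ we have $u+N-v_i<N$, so at least one of the $N$ applications of $T_i$ is at a point below $1$. This continuous piecewise affine map therefore has Lipschitz constant at most $\beta_i<1$. Hence paths without hits give at most one pair of payoffs.

Consider a closed path with payoffs $(u_1,u_2)$ whose highest hit is step $k$, by player $i$. After a step of type $\sL$ both coordinates are below $1$, so all lower steps have type $\sL$. Hence all steps higher than $k$ have type $\sR$ and, with $z_h=v_h-u_h$,
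\[
z_h=k+1-a^h_{k+1}\qquad\text{for }h=1,2.
\]
In particular, $z_i=k$. By Lemma~\ref{le:generic}(a) there is a lower hit, so $k\ge1$ and step $k-1$ does not have type $\sL$. Since $a^i_k=0$, that step must be a hit by player $-i$. Thus $1=a^{-i}_k\ge a^{-i}_{k+1}-1$, so $a^{-i}_{k+1}\in[0,2]$ and $|z_{-i}-k|\le1$. It follows that $(z_1,z_2)$ lies on the staircase
\[
\bigcup_{k\text{ odd}}\{k\}\times[k-1,k+1]\ \cup\bigcup_{k\text{ even}}[k-1,k+1]\times\{k\}
\]
or on its mirror image in the diagonal. Each staircase is totally ordered coordinatewise. As the players rank distinct pairs of payoffs in strictly opposite ways, each staircase accounts for at most one pair. This gives at most three in total.

For the last claim take $N=2m$ and $\eta_i=N-v_i\in(0,1-\beta_i)$. Set $a_N=(1,\eta_2)$ and $a_0=(1-\eta_1,0)$. For $0<k<N$ set $a_k=(0,1)$ if $k$ is odd and $a_k=(1,0)$ if $k$ is even. Every step is a hit, because $T_2(\eta_2)\le T_2(0)<1$ and $T_1(0)<1-\eta_1$. So this is a closed path, with payoffs $(1-\eta_1,0)$. Exchanging the roles of the players gives payoffs $(0,1-\eta_2)$. Finally, $u\mapsto T_i^N(u+\eta_i)$ maps $[0,\beta_i]$ continuously into $(0,\beta_i]$. Its fixed points, for $i=1,2$, give a closed path with all steps of type $\sL$ and both payoffs positive.\qed
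\end{proof}

\subsection*{The case of $q_1,q_2>1/2$}

In the next two propositions $\ell_n=\min(\ell_n(\beta_1),\ell_n(\beta_2))$, and the constants depend only on the shares.

\begin{proposition}
\label{pr:lower}
Let $q_1,q_2>1/2$. There are $c,\varepsilon>0$ such that, for all large $n$, we have $|\Pi(v_1,v_2)|\ge c\ell_n$ on an open square of side $\varepsilon$ contained in $(n-1,n+\beta_1)\times(n-1,n+\beta_2)$.
\end{proposition}

\begin{proposition}
\label{pr:upper}
Let $q_1,q_2>1/2$. There is $C$ such that $|\Pi(v_1,v_2)|\le C\ell_N$ for all generic valuations below $N$. If, in addition, $|v_1-v_2|\ge1+\max(\beta_1,\beta_2)$, then $|\Pi(v_1,v_2)|\le2N$.
\end{proposition}

For the lower bound we need many sequences of types that both maps can follow, each for a range of valuations that does not shrink with $n$. Two lemmas provide them.

Fix $\beta>1$ and its map $T$. Note that $T([0,\beta])=[0,\beta]$. Let $I_\sL=(0,1)$ and $I_\sR=(1,\infty)$. The \emph{cylinder} of a word $w=w_1\ldots w_n$ over $\{\sL,\sR\}$ is
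\[
Z(w)=\{z>0:\ T^{j-1}(z)\in I_{w_j}\text{ for }1\le j\le n\},
\]
and $w$ is \emph{admissible} if $Z(w)\ne\emptyset$. We have
\begin{equation}
\label{eq:cyl}
Z(\sR w)=1+Z(w),\qquad Z(\sL w)=\{1-z/\beta:\ z\in Z(w),\ z<\beta\}.
\end{equation}
So non-empty cylinders are open intervals. On $Z(w)$ the map $T^n$ is affine with slope $(-\beta)^r$, where $r$ is the number of letters $\sL$ in $w$. Let $W_n(\beta)$ be the set of admissible words of length $n$ that start with $\sL$. Their cylinders are the intervals in the definition of $\ell_n(\beta)$, so $|W_n(\beta)|=\ell_n(\beta)$.

The following lemma is an instance of kneading theory~\cite{MT}.

\begin{lemma}
\label{le:nested}
For any $\beta_1,\beta_2>1$ there is $i$ such that $W_n(\beta_i)\subseteq W_n(\beta_{-i})$ for all $n$.
\end{lemma}

\begin{proof}
Order words of equal length recursively: $\sL w\prec\sR w'$ always, $\sR w\prec\sR w'$ if $w\prec w'$, and $\sL w\prec\sL w'$ if $w'\prec w$. This total order does not depend on $\beta$, and two words are compared by their prefixes ending at the first difference. By~\eqref{eq:cyl} and induction, the non-empty cylinders of a given length appear from left to right in this order.

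Let $K_n(\beta)$ be the word of length $n$ whose cylinder has left endpoint $0$. It is the least admissible word of its length, it starts with $\sL$, and it is a prefix of $K_{n+1}(\beta)$. We claim that a word $w=w_1w'$ of length $n$ is admissible if and only if $w'$ is admissible and $w\succeq K_n(\beta)$. Necessity is clear, and so is sufficiency when $w_1=\sR$. If $w_1=\sL$, write $K_n(\beta)=\sL K'$, so that $w'\preceq K'$. By~\eqref{eq:cyl}, $Z(K')$ contains a point below $\beta$. So does $Z(w')$, which equals $Z(K')$ or lies to its left. Hence $w$ is admissible.

By induction, a word is admissible if and only if, for every $j$, its suffix of length $j$ is $\succeq K_j(\beta)$. For each $i$ the words $K_j(\beta_i)$ are the prefixes of one infinite word. Hence, for some $i$, we have $K_j(\beta_i)\succeq K_j(\beta_{-i})$ for all $j$. The lemma follows.\qed
\end{proof}

For $n>M\ge2$, call $w\in W_n(\beta)$ \emph{$M$-inner} if $Z(w)$ shares no endpoint with the cylinder of the prefix of $w$ of length $n-M$. Each word in $W_{n-M}(\beta)$ has at most two extensions in $W_n(\beta)$ that are not $M$-inner.

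\begin{lemma}
\label{le:growth}
Let $\beta>1$ and $d=\lceil\beta\rceil$.
\begin{enumerate}[(a)]
\item Among any $d$ consecutive letters of a word in $W_n(\beta)$ there is an $\sL$.
\item For each $M\ge2$ there is $\delta_M>0$ such that $T^n(Z(w))$ has length at least $\delta_M$ for all $n>M$ and all $M$-inner $w\in W_n(\beta)$.
\item There is $C_\beta$ such that~\eqref{eq:laps} holds and $\ell_{n-j}(\beta)\le C_\beta\beta^{-j/d}\ell_n(\beta)$ for all $0\le j<n$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Orbits starting in $(0,1)$ stay in $[0,\beta]$, whereas $d$ consecutive letters $\sR$ require a point greater than $d$.

(b) An endpoint $z$ of $Z(w)$ lies inside the cylinder of the prefix. Hence $T^j(z)=1$ for some $n-M\le j<n$, and $T^n(z)\in\{T(1),\ldots,T^M(1)\}$. The two endpoints have distinct images. Take for $\delta_M$ the least distance between distinct points of this finite set.

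(c) Let $V_n=\int_0^1|(T^n)'(z)|\,dz$. Then $V_0=1$ and $V_n\le V_{n+1}\le\beta V_n$, and~(a) gives $V_{n+d}\ge\beta V_n$. For $n\ge1$, $V_n$ is the total length of the intervals $T^n(Z(w))$ over $w\in W_n(\beta)$, so $V_n\le\beta\ell_n(\beta)$.

Choose $M$ with $\beta^{\lfloor M/d\rfloor}\ge4$. Counting the $M$-inner words and the other words separately gives, for $n>M$,
\[
\ell_n(\beta)\le V_n/\delta_M+2\ell_{n-M}(\beta).
\]
Let $A=\max(2^M,2/\delta_M)$. Then $\ell_n(\beta)\le AV_n$ for $n\le M$. Since $V_{n-M}\le V_n/4$, the displayed inequality extends this to all $n$ by induction. Thus
\[
V_n/\beta\le\ell_n(\beta)\le AV_n.
\]
Together with $V_n\le\beta^n$ and $V_n\ge\beta^{j/d-1}V_{n-j}$ for $0\le j\le n$, this gives both claims with $C_\beta=A\beta^2$.\qed
\end{proof}

Let $W_n=W_n(\beta_1)\cap W_n(\beta_2)$. By Lemma~\ref{le:nested}, there is $i$ with $|W_n|=\ell_n=\ell_n(\beta_i)$ for all $n$. So Lemma~\ref{le:growth}(c) applies to $\ell_n$. We write $Z_i(w)$ for the cylinders of $T_i$.

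\begin{proof}[of Proposition~\ref{pr:lower}]
By Lemma~\ref{le:growth}(c), fix $M\ge2$ with $\ell_{n-M}\le\ell_n/8$ for all $n>M$. Call $w\in W_n$ \emph{good} if it is $M$-inner for both maps. Every word in $W_n$ has its prefix in $W_{n-M}$, so at most $4\ell_{n-M}$ words are not good. Hence at least $\ell_n/2$ are good. By Lemma~\ref{le:growth}(b) there is $\delta>0$, independent of $n$, such that $T_i^n(Z_i(w))$ has length at least $\delta$ for all good $w$ and both $i$.

For a good word $w$ let
\[
J_i(w)=\{n+T_i^n(z)-z:\ z\in Z_i(w)\}\subseteq(n-1,n+\beta_i).
\]
By Lemma~\ref{le:growth}(a), for large $n$ the slope $\lambda$ of $T_i^n$ on $Z_i(w)$ satisfies $|\lambda|\ge2$, and so $|\lambda-1|\ge|\lambda|/2$. Hence $J_i(w)$ is an open interval of length at least $\delta/2$.

Suppose that $(v_1,v_2)\in J_1(w)\times J_2(w)$, and take $z_i\in Z_i(w)$ with $v_i=n+T_i^n(z_i)-z_i$. Since $N>v_i>n-1$, we have $N\ge n$. Put
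\[
a^i_k=\begin{cases}z_i+k-n&\text{for }n\le k\le N,\\ T_i^{n-k}(z_i)&\text{for }0\le k\le n.\end{cases}
\]
This is a path whose types, from the highest step down, spell $\sR^{N-n}w$. It is closed by the choice of $z_i$. By Proposition~\ref{pr:path} it gives an equilibrium with payoffs $u_i=T_i^n(z_i)$. For fixed valuations the payoff $u_1$ determines $z_1=u_1+n-v_1$, and hence $w$. Distinct words therefore give distinct payoffs.

Take the square grid of side $\varepsilon=\delta/4$. For each good $w$, the rectangle $J_1(w)\times J_2(w)$ contains an open cell of the grid. At most $(1+\beta_1)(1+\beta_2)/\varepsilon^2$ cells fit in $(n-1,n+\beta_1)\times(n-1,n+\beta_2)$. So one cell lies in the rectangles of at least
\[
\frac{\varepsilon^2}{2(1+\beta_1)(1+\beta_2)}\,\ell_n
\]
good words. This cell is the required square.\qed
\end{proof}

\begin{proof}[of Proposition~\ref{pr:upper}]
By Lemma~\ref{le:generic}(a), a closed path with a hit has $u_i=T_i^j(0)$ for some $i$ and some $0\le j<N$. By Lemma~\ref{le:generic}(c), such paths give at most $2N$ pairs of payoffs.

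A closed path without hits has positive coordinates. If its types, from the highest step down, spell $w$, then $a^i_N\in Z_i(w)$ for both $i$. By Lemma~\ref{le:generic}(b), $w=\sR^{N-j}w'$ with $j\ge1$ and $w'\in W_j$, and $w$ determines the path. Hence
\[
|\Pi(v_1,v_2)|\le2N+\sum_{j=1}^N\ell_j,
\]
which is $O(\ell_N)$ by Lemma~\ref{le:growth}(c).

For such a path we also have $a^i_j=u_i+j-v_i\in(0,1)$ and $u_i\in[0,\beta_i]$. So $j-1<v_i<j+\beta_i$ for both $i$. This is impossible when $|v_1-v_2|\ge1+\max(\beta_1,\beta_2)$.\qed
\end{proof}

\subsection*{Proofs of Theorems~\ref{th:inter}, \ref{th:count} and~\ref{th:sym}}

\begin{proof}[of Theorem~\ref{th:inter}]
If $q_1=q_2=1/2$, apply Lemma~\ref{le:compare}(a). If $1/2$ lies strictly between the shares, Lemma~\ref{le:compare}(b) excludes $p\ne0$, and part~(a) applies again.

For the converse take $v_1=v_2=2$. Against effort $0$, the efforts $0,1,2$ give player $i$ the payoffs $2q_i,1,0$. Against effort $1$ they give $0,2q_i-1,0$. Hence each of the pure profiles $(0,0)$ and $(1,1)$ is an equilibrium if and only if both shares are at least $1/2$. Each of $(0,1)$ and $(1,0)$ is an equilibrium if and only if both shares are at most $1/2$. For the remaining pairs of shares exactly one of these two conditions holds, so interchangeability fails.\qed
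\end{proof}

\begin{proof}[of Theorem~\ref{th:count}]
Suppose that the valuations are generic and that two equilibria have different pairs of payoffs. By Lemma~\ref{le:generic}(c), the product $p$ of Lemma~\ref{le:compare} is non-zero. Generic valuations are not integers, so Lemma~\ref{le:compare}(b) gives $p(\beta_i-1)>0$ for both $i$. Thus the shares lie strictly on the same side of $1/2$, which proves~(i). If they exceed $1/2$, then $p>0$, which is the Pareto ranking in~(iii). Point~(ii) is Proposition~\ref{pr:low}. The rest of~(iii) is Proposition~\ref{pr:lower} and Proposition~\ref{pr:upper} with $N=n$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{th:sym}]
Take $N=\lfloor v\rfloor+1$ and write $\ell_n=\ell_n(\beta)$.

\medskip\noindent\textbf{Point (i).}
Compare an equilibrium with the one obtained by exchanging the players. In Lemma~\ref{le:compare} we have $p=-(u_1-u_2)^2$ and $\beta>1$, so $u_1=u_2$.

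Next, $a^1_{k+1}\ne a^2_{k+1}$ implies $a^1_k\ne a^2_k$. For types $\sL$ and $\sR$ this holds because each branch of $T$ is injective. For a hit by player $i$ it holds because $a^{-i}_{k+1}\ne1$, so that $a^{-i}_k>0=a^i_k$. Since $a^1_0=a^2_0$, the two coordinates agree along the whole path. So the equilibrium is symmetric and $a^i_k=T(a^i_{k+1})$ at every step, hits included. Conversely, any orbit of $T$, taken in both coordinates, is a path. Hence equilibria correspond bijectively, through their payoffs, to the solutions of
\begin{equation}
\label{eq:fix}
T^N(u+N-v)=u.
\end{equation}
As $T\ge0$, only $u\ge0$ need be considered. For integer $v$, identity~\eqref{eq:shift} with $t=v$ turns~\eqref{eq:fix} into $T^v(u)=u$.

For later use, note that all periodic points of $T$ lie in $[0,\beta]$, since every orbit enters this interval and stays there. The only fixed point is $\beta/(1+\beta)=q$.

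\medskip\noindent\textbf{Point (ii).}
The assumption on $q$ means that $\beta^2\le\beta+1$. It gives $\beta-1\le q\le\beta(2-\beta)<1$. Let $B_0=[0,\beta-1]$ and $B_1=[\beta(2-\beta),\beta]$, so that $B_0\cap B_1\subseteq\{q\}$. We have $T(B_0)=B_1$. Since $\beta(\beta-1)\le1$, we also have
\[
T(B_1)=\bigl[0,\max\{\beta(\beta-1)^2,\beta-1\}\bigr]=B_0.
\]
So an orbit of odd period that meets $B_0\cup B_1$ meets $B_0\cap B_1$, and is the fixed point. A periodic orbit that avoids $B_0\cup B_1$ lies in $(0,1)$. There $|T(z)-q|=\beta|z-q|$, so it too is the fixed point. By~(i) the equilibrium is unique.

\medskip\noindent\textbf{Point (iii).}
For a solution $u$ of~\eqref{eq:fix}, the point $u+N-v$ lies in the closure of a cylinder of length $N$. For the word $\sR^N$ the equation reads $u-v=u$ and has no solution. For any other word the slope of $T^N$ differs from $1$, so there is at most one. Hence there are at most $\sum_{j=1}^N\ell_j=O(\ell_N)$ equilibria.

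For the lower bound, the assumption on $q$ means that $\kappa=\beta^2/(1+\beta)>1$. We first show that for every $\theta>0$ there is $t$ such that
\begin{equation}
\label{eq:onto}
T^t(J)=[0,\beta]\quad\text{for all closed intervals $J\subseteq[0,\beta]$ of length $|J|\ge\theta$.}
\end{equation}
An interval contained in $[1,\beta]$ is translated by $T$, and this happens at most $\lceil\beta\rceil-1$ times in a row. An interval contained in $[0,1]$ is stretched by the factor $\beta>\kappa$. An interval $J=[1-x,1+x']$ with $x,x'>0$ is mapped onto $[0,s]$, where $s=\max(\beta x,x')\ge\beta|J|/(1+\beta)$. If $s\ge1$, then $T^2(J)=[0,\beta]$. Otherwise $|T^2(J)|=\beta s\ge\kappa|J|$. So within $\lceil\beta\rceil+1$ iterations an interval either becomes $[0,\beta]$ or grows by a factor of at least $\kappa$. Since $[0,\beta]$ is mapped onto itself, \eqref{eq:onto} follows.

Shrinking $U$, assume that $U=[b,b+\eta]$ with $0<\eta\le\beta-1$. By Lemma~\ref{le:growth}(c), fix $M\ge2$ such that at least half of the words in $W_r(\beta)$ are $M$-inner for every $r>M$. Take $t$ from~\eqref{eq:onto} for $\theta=\min(\eta,\delta_M)$. Let $n=\lceil v-b\rceil$ and $J=U+n-v$. Then $J\subseteq[0,\beta]$ and $0\le N-n\le\beta+1$. For large $v$ we have $n-2t>M$.

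Let $w\in W_{n-2t}(\beta)$ be $M$-inner. As $T^t$ is continuous and $T^t(J)=[0,\beta]$, some closed interval $J_w\subseteq J$ is mapped by $T^t$ onto the closure of $Z(w)$. By Lemma~\ref{le:growth}(b) and~\eqref{eq:onto}, $T^n(J_w)=[0,\beta]$. On the other hand, $z-n+v\in U\subseteq[0,\beta]$ for all $z\in J_w$. By the intermediate value theorem there is $z\in J_w$ with $T^n(z)=z-n+v$. By~\eqref{eq:shift}, $u=z-n+v$ is a solution of~\eqref{eq:fix} in $U$.

A point belongs to the closures of at most two cylinders of a given length, so each solution arises from at most two words. Hence at least $\ell_{n-2t}/4$ equilibria have payoffs in $U$. Finally, $\ell_{n-2t}\ge2^{-(2t+\beta+1)}\ell_N$.

\medskip\noindent\textbf{Point (iv).}
Here $\beta=2$. Let $F_\sL=[0,1]$ and $F_\sR=[1,2]$. The map $T$ takes $F_\sL$ bijectively onto $F_\sL\cup F_\sR$ and takes $F_\sR$ bijectively onto $F_\sL$. Call a word $w$ of length $v$ \emph{cyclic} if, with indices modulo $v$, there is no $j$ with $w_j=w_{j+1}=\sR$.

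For a cyclic word $w$, the composition of the corresponding inverse branches of $T$ maps $F_{w_1}$ into itself. It is a contraction, because $w$ contains an $\sL$. So exactly one solution of $T^v(u)=u$ satisfies $T^{j-1}(u)\in F_{w_j}$ for all $j$.

Conversely, each solution arises from exactly one cyclic word. If its orbit avoids $1$, the letters are forced and no $\sR$ follows an $\sR$. Otherwise the orbit is $1\mapsto0\mapsto2\mapsto1$. Then $0$ must receive the letter $\sL$ and $2$ the letter $\sR$, so $1$ must receive $\sL$. By~(i), the number of equilibria is the number of cyclic words, which is
\[
\operatorname{tr}\begin{pmatrix}1&1\\1&0\end{pmatrix}^{\!v}=L_v.
\]
This completes the proof.\qed
\end{proof}

\end{document}
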